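\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\glasso}{\operatorname{glasso}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the convergence rates for Gemini}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gemini estimator of Zhou (2014) recovers the Kronecker product covariance of a matrix variate normal distribution from as little as one observation, provided that the row and column precision matrices are sparse. We give a short, self-contained proof of its rates of convergence in the operator and the Frobenius norm, under the original assumptions and with the original probability bound. The main step is an inequality for the graphical Lasso which follows in a few lines from the stationarity equation and the formula for a difference of two inverses. It holds globally, so the usual expansion of the log-determinant and the accompanying localization argument are not needed. The same proof shows that sparsity need only be assumed within each connected component of the two graphs.
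\end{abstract}

\section{Introduction}
The matrix variate normal model describes data arrays in which both the rows and the columns are correlated, as happens with gene expression and spatiotemporal measurements. For an $f\times m$ random matrix $X$, the notation
\[
X\sim\N_{f,m}(0,A\otimes B)
\]
means that the vector $\operatorname{vec}(X)$ of stacked columns is centered Gaussian with covariance $A\otimes B$. The zeros of $A^{-1}$ and $B^{-1}$ determine two conditional independence graphs, one on the columns and one on the rows.

Zhou~\cite{Zhou14} showed that when these graphs are sparse, a single matrix $X$ suffices to estimate $A\otimes B$ and its inverse consistently in the operator norm. The estimator, called Gemini, runs the graphical Lasso on the two sample correlation matrices and then restores the variances. Its analysis combines large deviation and perturbation bounds, developed in the supplement to~\cite{Zhou14}, with an error bound for the graphical Lasso \cite[Theorem~4.5]{Zhou14}. For the proof of the latter, the reader is referred to the argument of Rothman, Bickel, Levina and Zhu~\cite{RBLZ08}.

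\subsection{Our approach and contributions}
We reprove the main results of~\cite{Zhou14}, Theorems~3.1 and~3.2 there, from first principles. The estimator and the rates are Zhou's. Our contribution is to simplify the proof in two places.

(i) \emph{The graphical Lasso.} The established argument expands the log-determinant to second order, bounds the remainder near the true parameter, and uses convexity to show that the estimator lies where this bound applies. We replace all three steps by one identity. If $\Delta$ is the error in the inverse correlation matrix, the error in the correlation matrix is exactly $\wh R\Delta R$, where $R$ and $\wh R$ are the true and fitted correlation matrices. We compute the inner product of the two errors once as a trace and once entry by entry. Comparing the two expressions gives the bound.

(ii) \emph{The Kronecker product.} We never estimate $A$ or $B$ separately. All variance estimates and the unknown scale are collected in one diagonal matrix, and the estimated precision matrix becomes a product of four factors. One telescoping sum then treats both norms, and the bounds for the covariance follow by inversion.

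The only probability needed is a Chernoff bound for a weighted average of $\chi^2_1$ variables, which we also prove.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:main} states the theorems, gives an extension and discusses earlier proofs. Section~\ref{sec:corr} states the two lemmas on which the argument rests, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\subsection{Notation}
We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $r(M)=\|M\|_F^2/\|M\|_2^2$ for the stable rank. Put $|M|_{1,\off}=\sum_{i\ne j}|M_{ij}|$, and let $|M|_{0,\off}$ count the nonzero off-diagonal entries. The diagonal part of $M$ is $\diag(M)$, and
\[
\rho(M)=\diag(M)^{-1/2}M\diag(M)^{-1/2}.
\]
A correlation matrix is a positive semidefinite matrix with unit diagonal. Throughout, $m\vee f=\max(m,f)\ge2$ and $L=\log(m\vee f)$. The constant $C$, whose value may vary, and the constants implicit in $O(\cdot)$ and $\asymp$ do not depend on $n,m,f$ or the sparsity.

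\section{The model and the method}\label{sec:method}
The data are independent matrices
\begin{equation}\label{eq:data}
X(1),\dots,X(n)\sim\N_{f,m}(0,\Sigma_0),\qquad \Sigma_0=A_0\otimes B_0,\qquad n\ge1,
\end{equation}
where $A_0=(a_{ij})$ is $m\times m$ and $B_0=(b_{ij})$ is $f\times f$. Form the Gram matrices
\[
S_A=\frac1n\sum_{t=1}^nX(t)^TX(t),\qquad S_B=\frac1n\sum_{t=1}^nX(t)X(t)^T,
\]
and the weights $\wh W_1=\diag(S_A)^{1/2}$ and $\wh W_2=\diag(S_B)^{1/2}$, which are invertible almost surely. For a correlation matrix $\Gamma$ and $\lambda>0$, the graphical Lasso is
\begin{equation}\label{eq:glasso}
\glasso(\Gamma,\lambda)=\argmin_{\Theta\succ0}\bigl\{\tr(\Gamma\Theta)-\log\det\Theta+\lambda|\Theta|_{1,\off}\bigr\}.
\end{equation}
Gemini estimates $\Theta_0=\rho(A_0)^{-1}$ and $\Phi_0=\rho(B_0)^{-1}$ by
\[
\wh\Theta=\glasso(\rho(S_A),\lambda_B),\qquad \wh\Phi=\glasso(\rho(S_B),\lambda_A),
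\]
and it estimates $\Sigma_0$ by
\begin{equation}\label{eq:gemini}
\wh\Sigma=\bigl(\wh W_1\wh\Theta^{-1}\wh W_1\bigr)\otimes\bigl(\wh W_2\wh\Phi^{-1}\wh W_2\bigr)\big/\tr(S_A).
\end{equation}
Since $\tr(S_A)=n^{-1}\sum_t\|X(t)\|_F^2$, this is the matrix denoted by $\wh{A\otimes B}$ in~\cite{Zhou14}.

\section{Theoretical results}\label{sec:main}
Let $s_A=|A_0^{-1}|_{0,\off}$ and $s_B=|B_0^{-1}|_{0,\off}$. Limits are taken as $m,f\to\infty$, with $n$ fixed or growing. The hypotheses are those of~\cite{Zhou14}.
\begin{itemize}
\item[(A1)] $s_A=o(nf/L)$ and $s_B=o(nm/L)$.
\item[(A2)] The eigenvalues of $A_0$ and $B_0$ lie in $[1/k,k]$ for a fixed $k\ge1$, and $r(A_0),r(B_0)\ge4L/n$.
\end{itemize}
Define the noise levels
\begin{equation}\label{eq:noise}
\alpha=10\,\frac{\|A_0\|_F}{\tr(A_0)}\sqrt{\frac Ln}\asymp\sqrt{\frac L{nm}},\qquad
\beta=10\,\frac{\|B_0\|_F}{\tr(B_0)}\sqrt{\frac Ln}\asymp\sqrt{\frac L{nf}}.
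\end{equation}
The penalties are of the order of the noise and dominate it:
\begin{equation}\label{eq:penalty}
2\alpha\le\lambda_A\asymp\alpha\to0,\qquad 2\beta\le\lambda_B\asymp\beta\to0.
\end{equation}

\begin{theorem}[{\cite[Theorem~3.1]{Zhou14}}]\label{thm:op}
In the model \eqref{eq:data}, assume \textup{(A1)}, \textup{(A2)} and \eqref{eq:penalty}, and put
\[
\delta_2=\lambda_A\sqrt{s_B\vee1}+\lambda_B\sqrt{s_A\vee1}=o(1).
\]
For $m,f$ large enough, with probability at least $1-3/(m\vee f)^2$,
\[
\|\wh\Sigma-\Sigma_0\|_2\le C\delta_2\|A_0\|_2\|B_0\|_2,\qquad
\|\wh\Sigma^{-1}-\Sigma_0^{-1}\|_2\le C\delta_2\|A_0^{-1}\|_2\|B_0^{-1}\|_2 .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.2]{Zhou14}}]\label{thm:frob}
Under the same assumptions and on the same event,
\begin{equation}\label{eq:frob}
\|\wh\Sigma-\Sigma_0\|_F\le C\delta_F\|A_0\|_F\|B_0\|_F,\qquad
\|\wh\Sigma^{-1}-\Sigma_0^{-1}\|_F\le C\delta_F\|A_0^{-1}\|_F\|B_0^{-1}\|_F,
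\end{equation}
where
\[
\delta_F=\lambda_A\sqrt{(s_B\vee f)/f}+\lambda_B\sqrt{(s_A\vee m)/m}=o(1).
\]
If \textup{(i)} $n\le L$, or \textup{(ii)} $s_A=O(m)$ and $s_B=O(f)$, then $\delta_F=O(\lambda_A+\lambda_B)$.
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:main}.

\subsection{Discussion}
The proof is nonasymptotic. Under (A2), the four bounds hold for any $\lambda_A\ge2\alpha$ and $\lambda_B\ge2\beta$ such that $\delta_2\le c$, where $c>0$ and $C$ depend only on $k$.

The statement in~\cite{Zhou14} displays only the order of the penalties. The requirement that they dominate the entrywise error of the sample correlations is made in Sections~2.2 and~4 of that paper, in terms of an absolute constant. Condition \eqref{eq:penalty} makes it explicit, and Remark~\ref{rem:penalty} shows that some such lower bound is necessary. The number $10$ in \eqref{eq:noise} may be replaced by any constant for which the probability bound of Lemma~\ref{lem:conc} holds, including the one used in~\cite{Zhou14}. Nothing else in the proof depends on it.

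\subsection{Relaxing the sparsity assumption}
Group the indices of $A_0^{-1}$ by the connected components of its graph, so that the matrix is block diagonal. Let $s_A^*$ be the largest number of nonzero off-diagonal entries in one block, and define $s_B^*$ likewise.

\begin{corollary}\label{cor:blocks}
Replace \textup{(A1)} by $s_A^*=o(nf/L)$ and $s_B^*=o(nm/L)$. Then Theorem~\ref{thm:op} holds with
\[
\delta_2^*=\lambda_A\sqrt{s_B^*\vee1}+\lambda_B\sqrt{s_A^*\vee1}
\]
in place of $\delta_2$, and \eqref{eq:frob} holds unchanged.
\end{corollary}

For example, if all components have bounded size, the operator norm rate is $\lambda_A+\lambda_B$, even when $s_A\asymp m\gg nf$ and (A1) fails. In \cite[Theorem~3.3]{Zhou14}, such graphs, and more generally graphs of small degree, are handled by substituting CLIME for the graphical Lasso. The corollary keeps the original estimator. Its proof is in Appendix~\ref{app:extra}.

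\subsection{Related work}
The Frobenius rate for the graphical Lasso on a correlation matrix is due to Rothman et al.~\cite{RBLZ08}. They use Taylor's formula with integral remainder to show that the objective exceeds its value at the truth everywhere on a small sphere around it. This method remains in use; see \cite{SK25,Tug26}. Deterministic versions of the bound appear in Jankov\'a and van de Geer \cite[Theorem~2]{JvdG18} and Koike \cite[Proposition~B.1]{Koike19}. These rest on a curvature bound valid near the truth, followed by a convexity argument to place the estimator there. Loh and Wainwright~\cite{LW15} start, as we do, from first-order optimality. They combine it with a local restricted strong convexity condition and a separate step that confines the error to a ball.

Closest in method is the work of Soloff, Guntuboyina and Jordan~\cite{SGJ20} on maximum likelihood under sign constraints; see also Pavez~\cite{Pavez21}. They pair the first-order condition with the estimation error to bound the symmetrized Stein loss, and finish with a self-bounding step. Up to normalization, that loss is the inner product which we use. Their estimator has no penalty and their bound does not involve sparsity. Our lower bound on this inner product is akin to the gradient inequality for self-concordant functions \cite[Section~4.1]{Nes04}, but requires none of that theory. We are not aware of an earlier statement of inequality \eqref{eq:key} below.

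The remaining tools are standard. The tail bound is a cruder form of that of Laurent and Massart \cite[Lemma~1]{LM00}, and the reduction of covariances to variances by polarization is used, for instance, in~\cite{RWRY11}. The block decomposition behind Corollary~\ref{cor:blocks} is known from \cite{BGA08,MH12,WFS11}.

\section{Estimation of the correlation matrices}\label{sec:corr}
We use two lemmas, one probabilistic and one deterministic.

\subsection{Concentration of the sample correlations}
Normalize the Gram matrices by their expected diagonals:
\[
G=\frac{\diag(A_0)^{-1/2}S_A\diag(A_0)^{-1/2}}{\tr(B_0)},\qquad
H=\frac{\diag(B_0)^{-1/2}S_B\diag(B_0)^{-1/2}}{\tr(A_0)}.
\]
The first lemma plays the role of Theorem~4.1 and Lemma~4.3 of~\cite{Zhou14}.

\begin{lemma}\label{lem:conc}
If $r(A_0),r(B_0)\ge4L/n$, then the event
\[
\X_0=\bigl\{\|G-\rho(A_0)\|_{\max}\le\beta,\ \ \|H-\rho(B_0)\|_{\max}\le\alpha\bigr\}
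\]
has probability at least $1-3/(m\vee f)^2$. On $\X_0$,
\[
\|\rho(S_A)-\rho(A_0)\|_{\max}\le2\beta,\qquad\|\rho(S_B)-\rho(B_0)\|_{\max}\le2\alpha .
\]
\end{lemma}

\subsection{A global bound for the inverse correlation estimates}
\begin{lemma}\label{lem:glasso}
Let $\Gamma$ and $R\succ0$ be correlation matrices, and let $\lambda>0$ satisfy $\|\Gamma-R\|_{\max}\le\lambda$. Put $\Theta=R^{-1}$, $s=|\Theta|_{0,\off}$ and $\wh\Theta=\glasso(\Gamma,\lambda)$. Then
\begin{equation}\label{eq:key}
\|\wh\Theta-\Theta\|_F\le2\lambda\sqrt s\,\|\Theta\|_2\|\wh\Theta\|_2 .
\end{equation}
In particular, if $4\lambda\sqrt s\,\|\Theta\|_2\le1$, then $\|\wh\Theta\|_2\le2\|\Theta\|_2$ and $\|\wh\Theta-\Theta\|_F\le4\lambda\sqrt s\,\|\Theta\|_2^2$.
\end{lemma}

Inequality \eqref{eq:key} needs no smallness condition, and it allows $\lambda$ to equal the entrywise error. The two lemmas are proved in Appendices~\ref{app:conc} and~\ref{app:glasso}.

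\section{Conclusion}\label{sec:conclusion}
The rates for Gemini follow from a scalar Chernoff bound, inequality \eqref{eq:key} and a telescoping sum. Normality is used only to bound the probability of $\X_0$, so the rest of the argument applies to any distribution for which that event is likely. We have not considered the CLIME and Flip-Flop variants of the estimator that are also studied in~\cite{Zhou14}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
For every $v\in\mathbb R^m$, the vector $X(t)v=(v^T\otimes I)\operatorname{vec}(X(t))$ has law $\N_f(0,(v^TA_0v)B_0)$. Fix $u\ne0$, take $v=\diag(A_0)^{-1/2}u$ and diagonalize $B_0$. This gives
\[
Q:=\frac{u^TGu}{u^T\rho(A_0)u}=\sum_{\ell=1}^{nf}w_\ell g_\ell^2,
\]
where the $g_\ell$ are independent standard normal variables, and $w$ lists the eigenvalues of $B_0/(n\tr B_0)$, each $n$ times. Thus
\[
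\sum_\ell w_\ell=1,\qquad \beta=10\sqrt L\,\|w\|_2,\qquad
\frac{\max_\ell w_\ell}{\|w\|_2}=\frac1{\sqrt{n\,r(B_0)}}\le\frac1{2\sqrt L}.
\]
For $|x|\le1/4$ we have $\log\mathbb E\,e^{x(g_\ell^2-1)}=-x-\frac12\log(1-2x)\le2x^2$. Let $h=\sqrt L/(2\|w\|_2)$, so that $hw_\ell\le1/4$ for all $\ell$. Markov's inequality applied to $e^{\pm h(Q-1)}$ yields
\[
\mathbb P(|Q-1|>\beta)\le2\exp\bigl(2h^2\|w\|_2^2-h\beta\bigr)=2e^{-9L/2}.
\]
Apply this to the $m^2$ nonzero vectors $u_\pm=e_i\pm e_j$ with $i\le j$. Outside an event of probability at most $2m^2e^{-9L/2}$, the matrix $M=G-\rho(A_0)$ satisfies, for all $i\le j$,
\[
4|M_{ij}|=|u_+^TMu_+-u_-^TMu_-|\le\beta\bigl(u_+^T\rho(A_0)u_++u_-^T\rho(A_0)u_-\bigr)=4\beta .
\]
Transposing the data gives the corresponding bound for $H$. Since $m\vee f\ge2$,
\[
\mathbb P(\X_0^c)\le2(m^2+f^2)e^{-9L/2}\le4(m\vee f)^{-5/2}\le3(m\vee f)^{-2}.
\]
Finally, the entries of $\Gamma=\rho(S_A)=\rho(G)$ lie in $[-1,1]$. On $\X_0$, therefore,
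\[
|\Gamma_{ij}-G_{ij}|=|\Gamma_{ij}|\,\bigl|1-\sqrt{G_{ii}G_{jj}}\bigr|\le\beta,
\]
and so $\|\Gamma-\rho(A_0)\|_{\max}\le2\beta$. The same argument applies to $\rho(S_B)$. \qed

\subsection{Proof of Lemma~\ref{lem:glasso}}\label{app:glasso}
The objective in \eqref{eq:glasso} is strictly convex. Since $\Gamma$ is a correlation matrix, its value at $M\succ0$ is at least $\min(\lambda,1)\tr M-\log\det M$, so its sublevel sets are compact. Hence $\wh\Theta$ exists and is unique. With $\wh R=\wh\Theta^{-1}$, it is characterized by the stationarity equation
\begin{equation}\label{eq:kkt}
\wh R=\Gamma+\lambda Z,\qquad Z_{ii}=0,\qquad |Z_{ij}|\le1\ \text{ and }\ Z_{ij}\wh\Theta_{ij}=|\wh\Theta_{ij}|\quad(i\ne j).
\end{equation}

Let $\Delta=\Theta-\wh\Theta$ and $E=\wh R-R$. By \eqref{eq:kkt}, $E$ has zero diagonal and $\|E\|_{\max}\le2\lambda$. Moreover, wherever $\Theta_{ij}=0$,
\[
E_{ij}\Delta_{ij}=-(\Gamma-R)_{ij}\wh\Theta_{ij}-\lambda|\wh\Theta_{ij}|\le0 .
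\]
So at most $s$ of the products $E_{ij}\Delta_{ij}$ are positive. The identity $E=\wh R\Delta R$ and the Cauchy--Schwarz inequality now give
\[
\frac{\|\Delta\|_F^2}{\|\wh\Theta\|_2\|\Theta\|_2}
\le\bigl\|\wh R^{1/2}\Delta R^{1/2}\bigr\|_F^2
=\tr(\wh R\Delta R\Delta)
=\sum_{i,j}E_{ij}\Delta_{ij}
\le2\lambda\sqrt s\,\|\Delta\|_F ,
\]
which proves \eqref{eq:key}. If $4\lambda\sqrt s\,\|\Theta\|_2\le1$, then \eqref{eq:key} implies $\|\wh\Theta\|_2\le\|\Theta\|_2+\frac12\|\wh\Theta\|_2$, and the last two claims follow. \qed

\subsection{Proof of Theorems~\ref{thm:op} and~\ref{thm:frob}}\label{app:main}
We work on $\X_0$. We have $\lambda_A+\lambda_B\le\delta_F\le\delta_2$, and $\delta_2\to0$ by (A1) and \eqref{eq:penalty}. So we may assume that $\delta_2$ is below a small constant depending only on $k$.

To treat both theorems at once, define for a $d\times d$ matrix $M$
\[
\text{either}\quad \|M\|=\|M\|_2,\ \ \delta=\delta_2,\qquad\text{or}\quad\|M\|=\|M\|_F/\sqrt d,\ \ \delta=\delta_F .
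\]
In both cases,
\begin{equation}\label{eq:norm}
\|M\|\le\|M\|_2,\qquad\|UMV\|\le\|U\|_2\|M\|\,\|V\|_2,\qquad\|M\otimes I\|=\|I\otimes M\|=\|M\|.
\end{equation}
With the diagonal matrices $D=\diag(\Sigma_0)^{-1/2}$ and $\wh D=\sqrt{\tr S_A}\,(\wh W_1\otimes\wh W_2)^{-1}$, we can write
\begin{equation}\label{eq:factor}
\Sigma_0^{-1}=D\,(\Theta_0\otimes I)(I\otimes\Phi_0)\,D,\qquad
\wh\Sigma^{-1}=\wh D\,(\wh\Theta\otimes I)(I\otimes\wh\Phi)\,\wh D .
\end{equation}

\emph{The inner factors.} The matrix $\Theta_0=\diag(A_0)^{1/2}A_0^{-1}\diag(A_0)^{1/2}$ has the same zeros as $A_0^{-1}$, and $\|\Theta_0\|_2\le k^2$. The analogous statements hold for $\Phi_0$. Lemmas~\ref{lem:conc} and~\ref{lem:glasso} therefore give $\|\wh\Theta\|_2,\|\wh\Phi\|_2\le2k^2$ and
\begin{equation}\label{eq:inner}
\|\wh\Theta-\Theta_0\|_F\le4k^4\lambda_B\sqrt{s_A},\qquad\|\wh\Phi-\Phi_0\|_F\le4k^4\lambda_A\sqrt{s_B}.
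\end{equation}
Hence $\|\wh\Theta-\Theta_0\|+\|\wh\Phi-\Phi_0\|\le4k^4\delta$.

\emph{The outer factors.} We have $(S_A)_{ii}=a_{ii}\tr(B_0)G_{ii}$ and $(S_B)_{jj}=b_{jj}\tr(A_0)H_{jj}$. So the diagonal entries of $\wh DD^{-1}$ are
\begin{equation}\label{eq:outer}
\sqrt{\frac{\tau}{G_{ii}H_{jj}}},\qquad\text{where }\ \tau=\frac{\sum_\ell a_{\ell\ell}G_{\ell\ell}}{\sum_\ell a_{\ell\ell}} .
\end{equation}
On $\X_0$, all the $G_{ii}$ and $H_{jj}$, and hence the average $\tau$, are within $\alpha\vee\beta\le\delta$ of $1$. As $\|D\|_2\le k$, it follows that $\|\wh D-D\|_2\le C\delta$.

\emph{The product.} Every factor in \eqref{eq:factor} has operator norm at most $C$. Exchanging the four factors one at a time and using \eqref{eq:norm}, we obtain
\[
\|\wh\Sigma^{-1}-\Sigma_0^{-1}\|\le C\delta .
\]
By the operator norm case, the smallest eigenvalue of $\wh\Sigma^{-1}$ is at least $k^{-2}-C\delta_2\ge k^{-2}/2$. Thus $\|\wh\Sigma\|_2\le2k^2$, and
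\[
\|\wh\Sigma-\Sigma_0\|=\bigl\|\wh\Sigma\,(\Sigma_0^{-1}-\wh\Sigma^{-1})\,\Sigma_0\bigr\|\le C\delta .
\]
Both $\|A_0\|\|B_0\|$ and $\|A_0^{-1}\|\|B_0^{-1}\|$ are at least $k^{-2}$, so the last two displays imply the four relative bounds. In the Frobenius case the normalization $\sqrt{mf}$ cancels from the two sides.

It remains to simplify $\delta_F$. Case (ii) is immediate. In case (i), (A1) gives $s_B=o(m)$, so $\lambda_A^2s_B/f\asymp\lambda_B^2s_B/m=o(\lambda_B^2)$. Symmetrically, $\lambda_B^2s_A/m=o(\lambda_A^2)$. \qed

\section{Complements}\label{app:extra}
Nothing in this section is needed for Theorems~\ref{thm:op} and~\ref{thm:frob}.

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Work on $\X_0$ and let $\Gamma=\rho(S_A)$. If $i$ and $j$ lie in different components, then $\rho(A_0)_{ij}=0$, so $|\Gamma_{ij}|\le\lambda_B$. Solve \eqref{eq:glasso} on each component separately. The resulting block diagonal matrix satisfies \eqref{eq:kkt}, with $Z_{ij}=-\Gamma_{ij}/\lambda_B$ between blocks, and hence equals $\wh\Theta$. The same holds for $\wh\Phi$. Lemma~\ref{lem:glasso} now gives $\|\wh\Theta\|_2,\|\wh\Phi\|_2\le2k^2$, and gives \eqref{eq:inner} for each block with that block's own sparsity. Take the maximum over blocks for the operator norm, and add squares for the Frobenius norm. Since $s_A\le ms_A^*$ and $s_B\le fs_B^*$, we have $\delta_F\le\delta_2^*\to0$. The rest of Appendix~\ref{app:main} applies with $\delta_2^*$ in place of $\delta_2$.
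\end{proof}

\begin{remark}\label{rem:penalty}
Theorem~\ref{thm:op} fails for penalties of the right order if their constant is too small. Take $n=1$, $m=f$, $A_0=B_0=I$ and $\lambda_A=\lambda_B=\lambda=\frac14\sqrt{L/m}$, so that $\delta_2=2\lambda$. The entries $\rho(S_A)_{1j}$, $j\ge2$, are independent, with density proportional to $(1-x^2)^{(m-3)/2}$ on $[-1,1]$. Each exceeds $2\lambda$ with probability $m^{-1/8+o(1)}$, so with probability tending to one at least $\sqrt m$ of them do. For those $j$, \eqref{eq:kkt} forces $(\wh\Theta^{-1})_{1j}\ge\lambda$. Also $(\wh\Phi^{-1})_{11}=1$, and $\|\wh D-I\|_2\to0$ on $\X_0$ by \eqref{eq:outer}. The first row of $\wh\Sigma-I$ then has Euclidean norm at least $(1-o(1))m^{1/4}\lambda$, which is not $O(\delta_2)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGA08}
O. Banerjee, L. El Ghaoui and A. d'Aspremont (2008).
Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data.
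\emph{J. Mach. Learn. Res.} \textbf{9} 485--516.

\bibitem{JvdG18}
J. Jankov\'a and S. van de Geer (2018).
Inference in high-dimensional graphical models. arXiv:1801.08512.

\bibitem{Koike19}
Y. Koike (2019).
De-biased graphical Lasso for high-frequency data. arXiv:1905.01494.

\bibitem{LM00}
B. Laurent and P. Massart (2000).
Adaptive estimation of a quadratic functional by model selection.
\emph{Ann. Statist.} \textbf{28} 1302--1338.

\bibitem{LW15}
P.-L. Loh and M. J. Wainwright (2015).
Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima.
\emph{J. Mach. Learn. Res.} \textbf{16} 559--616.

\bibitem{MH12}
R. Mazumder and T. Hastie (2012).
Exact covariance thresholding into connected components for large-scale graphical Lasso.
\emph{J. Mach. Learn. Res.} \textbf{13} 781--794.

\bibitem{Nes04}
Y. Nesterov (2004).
\emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, Boston.

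\bibitem{Pavez21}
E. Pavez (2021).
Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. arXiv:2111.00590.

\bibitem{RWRY11}
P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu (2011).
High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electron. J. Stat.} \textbf{5} 935--980.

\bibitem{RBLZ08}
A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu (2008).
Sparse permutation invariant covariance estimation.
\emph{Electron. J. Stat.} \textbf{2} 494--515.

\bibitem{SGJ20}
J. A. Soloff, A. Guntuboyina and M. I. Jordan (2020).
Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

\bibitem{SK25}
H. Sun and K. Khare (2025).
High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

\bibitem{Tug26}
J. K. Tugnait (2026).
Conditional independence graph learning from dependent data via time-delay embedding. arXiv:2611.34616.

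\bibitem{WFS11}
D. M. Witten, J. H. Friedman and N. Simon (2011).
New insights and faster computations for the graphical lasso.
\emph{J. Comput. Graph. Statist.} \textbf{20} 892--900.

\bibitem{Zhou14}
S. Zhou (2014).
Gemini: Graph estimation with matrix variate normal instances.
\emph{Ann. Statist.} \textbf{42} 532--562. arXiv:1209.5075. Supplement: doi:10.1214/13-AOS1187SUPP.

\end{thebibliography}
\end{document}
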